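# On the Data Requirements of Two-Stage Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage models of choice reveal very few preference comparisons in small experiments. We ask how many observations it takes to change this. An observer sees choices from about $n^\alpha$ random menus of bounded size over $n$ alternatives, including doubletons and triples. Under limited attention, limited consideration and the rational shortlist method, the share of comparisons revealed vanishes if $\alpha<3/2$. Under the transitive rational shortlist method, it vanishes if $\alpha<1+1/(h+1)$, provided the decision maker's chains of elimination have at most $h$ members. We show that both exponents are exact for a decision maker who shortlists by strict dominance in a rating with $h\ge2$ levels and in at least two continuous scores, when attributes and utilities are i.i.d. across alternatives with positive densities. Above its threshold, each model reveals asymptotically the same share as it would from complete data. For the transitive model with $h\ge3$ this share is one, and with a continuous rating any $\alpha>1$ suffices.

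## 1 Introduction

In a two-stage model, a decision maker (DM) reduces a menu to a shortlist and picks her favorite alternative on it. An observer who cannot see the shortlist may attribute a choice to either stage, and this makes preferences hard to identify. Freer and Nosratabadi (2024) measure the difficulty by the *density* of the revealed preference relation, the share of pairs that all rationalizations rank in the same way. They consider limited attention (LA), limited consideration (LC), the rational shortlist method (RSM) and its transitive version (TRSM). In an experiment with ten alternatives and twenty menus, none of the four has an average density above 2%, and TRSM does not stand out from RSM.

In this paper we ask how much data each model needs before its density becomes substantial. We let the number $n$ of alternatives grow and show the observer about $n^\alpha$ random menus of bounded size. The case $\alpha=1$ is the natural benchmark, since below it most alternatives appear in no menu at all.

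We first give lower bounds. Under LA, LC and RSM, an alternative can be revealed preferred to another only if it takes part in a violation of the weak axiom of revealed preference (WARP). Such a violation requires two menus with two common members. Few alternatives lie in such an overlap unless $\alpha\ge3/2$. Under TRSM, a cycle of up to $h+1$ menus can play the same role, where $h$ is the length of the DM's longest chain of eliminations. Few alternatives lie on such a cycle unless $\alpha\ge1+1/(h+1)$.

Our main result is that these obstacles are the only ones for a standard kind of shortlister. She discards an alternative when another available one has a strictly higher rating and strictly higher scores. The rating has $h\ge 2$ levels or is continuous, and there are at least two continuous scores. Attributes and utilities are i.i.d. across alternatives, with a positive density given the rating. Her choices fit all four models, and the observer sees neither attributes nor utilities. We prove that each model passes, at the exponent above, from revealing a vanishing share of comparisons to revealing the same limiting share as complete data.

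Transitivity of the first stage therefore lowers the order of magnitude of the data requirement. With a five-star rating, the exponent falls from $3/2$ to $7/6$. With a continuous rating it falls to the benchmark value of one.

The result also requires a correction to Freer and Nosratabadi (2024). Their Theorem 1 and Remark 1 together make WARP violations necessary for revelation in all four models, which would put TRSM's exponent at $3/2$ or above. We confirm their conclusion for LA, LC and RSM. TRSM, however, fails one of the principles assumed in that theorem (Section 3.3).

Identification from complete data is studied by Masatlioglu et al. (2012), Lleras et al. (2017), Au and Kawai (2011), Dutta and Horan (2015) and Horan (2016). For incomplete data, de Clippel and Rozen (2021) and Inoue and Shirai (2023) develop tests. Freer and Nosratabadi (2022) and Akgün and Gerasimou (2026) compute what a given data set reveals. We know of no earlier result on how the revealed share depends on the size of a random sample.

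Our argument has a precedent in combinatorics. Bollobás et al. (1986) and Rödl and Thoma (2005) show that random graphs of polynomial average degree are far from being cover graphs of partial orders. The obstruction is a cycle that ascends in a given vertex order, and exponents of the form $1+1/\ell$ arise there too. We borrow the idea of finding such cycles for all orders at once. Our data always admit a rationalization, so the task here is to locate every order that survives.

Section 2 gives the definitions and Section 3 the results. Section 4 works out an example, and Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Definitions

Let $X$ be a set of $n$ alternatives. A **data set** consists of a collection $\mathcal B$ of menus and a choice $c(B)\in B$ for each $B\in\mathcal B$.

**Two-Stage Models.** A **filter** $F$ assigns to every nonempty $B\subseteq X$ a nonempty shortlist $F(B)\subseteq B$. A **model** is a collection of filters. A filter in the model and a strict linear order $\succ$ **rationalize** the data if $c(B)$ is the $\succ$-best member of $F(B)$ for all $B\in\mathcal B$.

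**Revealed Preferences.** We say that $x$ is **revealed preferred** to $y$ if $x\succ y$ in every rationalization. The **density** is the number of such pairs divided by $\binom n2$.

### 2.1 Four Models

- **LA** (Masatlioglu et al., 2012): $F(B\setminus\{x\})=F(B)$ whenever $x\in B\setminus F(B)$.
- **LC** (Lleras et al., 2017): $F(B)\cap B'\subseteq F(B')$ whenever $B'\subseteq B$.
- **RSM** (Manzini and Mariotti, 2007): there is an acyclic relation $P$ such that $F(B)$ is the set of $P$-maximal members of $B$. We read $xPy$ as "$x$ eliminates $y$."
- **TRSM** (Au and Kawai, 2011): as in RSM, with $P$ transitive.

TRSM is contained in the other three models, and RSM is contained in LC. The **height** of a transitive $P$ is the largest number of alternatives in a chain $x_1Px_2P\cdots Px_j$.

### 2.2 Random Menus and Dominance Shortlists

Fix an integer $k\ge3$ and a number $\alpha\in(0,2)$. In the **random design**, for $j=2,\dots,k$, each menu of size $j$ is observed independently with probability
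$$p_j=n^\alpha\Big/\binom nj .$$
On average, $n^\alpha$ menus of each size are observed. All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Definition 1.** Fix $d\ge2$. Each alternative has a rating $r$, scores $a=(a_1,\dots,a_d)$ and a utility $u$. These vectors are i.i.d. across alternatives, independent of the design, and drawn from a fixed distribution such that:

(i) either $r$ takes exactly $h$ values, each with positive probability, where $2\le h<\infty$; or $r$ is atomless, in which case we write $h=\infty$;

(ii) given $r$, the vector $(u,a)$ has an everywhere positive density on $\mathbb R^{1+d}$.

A **dominance shortlister** lets $x$ eliminate $y$ when $r(x)>r(y)$ and $a_i(x)>a_i(y)$ for all $i$. She chooses the survivor with the highest utility.

The attributes can be read as features that attract attention. They may be correlated with each other and with utility. The elimination relation is transitive and has height at most $h$. Definition 1 only describes how the data arise. The observer still allows every filter in her model.

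## 3 Thresholds for Welfare-Relevance

### 3.1 Too Few Menus

The lower bounds do not use Definition 1.

**Theorem 1.** *For each $n$, fix a filter and a preference, and observe the resulting choices under the random design.*

*(i) If the filter belongs to LA, LC or RSM and $\alpha<3/2$, the expected density under that model tends to zero.*

*(ii) If the filter belongs to TRSM and has height at most a fixed $h$, and $\alpha<1+1/(h+1)$, the expected density under TRSM tends to zero. For $\alpha<1$, no bound on the height is needed.*

The proof shows that most alternatives can be moved to the bottom of the preference, one at a time, without changing any observed choice. The formula in (ii) equals $3/2$ at $h=1$. In this sense the other three models treat every DM as if she had no chains of elimination.

### 3.2 Enough Menus

When $h$ is finite, some comparisons remain hidden even in complete data. Draw two alternatives and define the following probabilities:

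- $\pi_{\rm top}$, that the one with the higher utility has the highest possible rating;
- $\pi_{\rm bot}$, that the one with the lower utility has the lowest possible rating;
- $\pi_{\rm both}$, that both events occur.

All three are below one. When $h=\infty$ we set them to zero.

**Theorem 2.** *Consider a dominance shortlister under the random design with $\alpha>3/2$. The density converges in probability to $1-\pi_{\rm top}$ under LC and RSM, and to $1-\pi_{\rm bot}$ under LA. The limits are the same when all menus are observed.*

The proof of Theorem 2 joins individual choice reversals into chains. This cannot work for TRSM below $3/2$, where most alternatives take part in no reversal. We use a different kind of evidence.

**Definition 2.** Given a linear order $\succ$, a **forbidden cycle** of length $\ell\ge 2$ is a sequence of menus $B_1,\dots,B_\ell$ with choices $x_i=c(B_i)$ such that:

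- $x_1\prec x_2\prec\dots\prec x_\ell$;
- for $i<\ell$, the menu $B_i$ contains $x_{i+1}$, and $x_i$ is its $\succ$-worst member;
- $B_\ell$ contains $x_1$.

**Lemma 1.** *A preference that rationalizes the data under TRSM has no forbidden cycle among the observed menus.*

*Proof.* For $i<\ell$, the worst member of $B_i$ is chosen, so it is the only $P$-maximal member. Since $P$ is transitive, $x_iPx_{i+1}$. Hence $x_1Px_\ell$, and $x_\ell$ cannot be chosen from $B_\ell$. ∎

A single cycle rules out some orders without ranking any pair. Our main result is that the cycles in a sparse random sample jointly rank almost all pairs that can be ranked.

**Theorem 3.** *Consider a dominance shortlister under the random design with*
$$\alpha>1+\frac1{h+1},$$
*which reads $\alpha>1$ if $h=\infty$. Under TRSM, the density converges in probability to $1$ if $3\le h\le\infty$, and to $1-\pi_{\rm both}$ if $h=2$. The limits are the same when all menus are observed.*

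To see where the exponent comes from, take a chain of eliminations $q_1P\cdots Pq_h$ along which utility *rises*. Suppose the observer already knows that $q_1\prec\dots\prec q_h$. Let $x$ be chosen over $q_1$, and let $q_h$ be chosen over $x$. If the $h+1$ doubletons of this cycle are observed, Lemma 1 forces $q_1\prec x\prec q_h$. A typical $x$ lies on about $n^{(h+1)(\alpha-1)-1}$ such cycles, a number that grows precisely above the threshold.

The difficulty is that the observer starts with no known comparison. The proof has four steps.

1. In an ideal data set with a dense set of alternatives, cycles of length at least $h+1$ force every comparison in which the better alternative has a weakly lower rating.
2. In the random sample, each rationalization gets these comparisons approximately right outside a small exceptional set.
3. Cycles like the one above remove the exceptional set. This step is needed because different rationalizations could have different exceptions.
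4. When $h\ge3$, a bounded number of observed three-cycles settles almost all remaining comparisons.

### 3.3 The Role of WARP Violations

A WARP violation is a pair of observed menus with different choices, both of which lie in the intersection of the menus.

**Corollary 1.** *Consider a dominance shortlister under the random design with $1+1/(h+1)<\alpha<3/2$. The share of alternatives lying in the intersection of a WARP violation tends to zero in probability, as does the density under LA, LC and RSM. The density under TRSM tends to its positive complete-data limit.*

*Proof.* The first claim is the case $\ell=2$ of (1) in the Appendix. The others follow from Theorems 1 and 3. ∎

The conclusion of Theorem 1 in Freer and Nosratabadi (2024) thus fails for TRSM. That theorem assumes *standard transitive closure*: if the data place no restriction on the lower contour set of $x$, then adding menus without $x$ creates none. Contrary to their Remark 1, TRSM does not have this property.

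To see this, take the choices $c\{x,y\}=x$ and $c\{x,z\}=z$. They fit every preference, since a linear $P$ can generate them alone. Now add $c\{y,z\}=y$. By Lemma 1 the order $y\succ x\succ z$ is excluded, so "$x\succ y$ or $z\succ x$" must hold. This is one of the forms of restriction that their definition lists.

## 4 Illustration

Let the rating be uniform on its $h$ levels, or atomless, and independent of utility. For finite $h$ we have $\pi_{\rm top}=\pi_{\rm bot}=1/h$ and $\pi_{\rm both}=1/h^2$. The table gives each threshold for $\alpha$ and the limiting density above it. Below the threshold, the limit is zero.

| Rating | LA, LC, RSM: threshold | Density | TRSM: threshold | Density |
|---|---|---|---|---|
| Two levels | $3/2$ | $1/2$ | $4/3$ | $3/4$ |
| Three levels | $3/2$ | $2/3$ | $5/4$ | $1$ |
| Five levels | $3/2$ | $4/5$ | $7/6$ | $1$ |
| Continuous | $3/2$ | $1$ | $1$ | $1$ |

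With five levels and $\alpha=1.2$, an observer who assumes RSM ranks almost no pair. An observer who has the same data and also assumes that elimination is transitive ranks almost every pair.

These statements are asymptotic. They make no prediction for ten alternatives and do not conflict with the experimental densities reported by Freer and Nosratabadi (2024).

## 5 Conclusion

For a dominance shortlister facing random menus, each of the four models has a threshold at which it passes from revealing almost nothing to revealing almost all that it can. LA, LC and RSM depend on overlapping menus and share the exponent $3/2$. TRSM can use longer cycles, and its exponent $1+1/(h+1)$ is set by the height of the DM's filter. A consistency condition on the first stage can thus have a large effect on identification that is not visible in a small experiment.

We have not determined the behavior at the critical exponents, or the exact thresholds for filters outside Definition 1. The proofs also do not provide an efficient algorithm for computing the revealed relation.

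## References

Akgün, Ö. and G. Gerasimou (2026). Distilling models of bounded-rational choice: A constraint programming approach. arXiv:2607.03962.

Au, P. H. and K. Kawai (2011). Sequentially rationalizable choice with transitive rationales. *Games and Economic Behavior* 73, 608–614.

Bollobás, B., G. Brightwell and J. Nešetřil (1986). Random graphs and covering graphs of posets. *Order* 3, 245–255.

de Clippel, G. and K. Rozen (2021). Bounded rationality and limited data sets. *Theoretical Economics* 16, 359–380.

Dutta, R. and S. Horan (2015). Inferring rationales from choice: Identification for rational shortlist methods. *American Economic Journal: Microeconomics* 7(4), 179–201.

Freer, M. and H. Nosratabadi (2022). Revealed preference analysis under limited attention. arXiv:2208.07659.

Freer, M. and H. Nosratabadi (2024). On the welfare (ir)relevance of two-stage models. arXiv:2411.08263.

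Horan, S. (2016). A simple model of two-stage choice. *Journal of Economic Theory* 162, 372–406.

Inoue, Y. and K. Shirai (2023). Limited consideration and limited data: Revealed preference tests and observable restrictions. *Economic Theory*.

Janson, S., T. Łuczak and A. Ruciński (2000). *Random Graphs*. Wiley.

Lleras, J. S., Y. Masatlioglu, D. Nakajima and E. Y. Ozbay (2017). When more is less: Limited consideration. *Journal of Economic Theory* 170, 70–85.

Manzini, P. and M. Mariotti (2007). Sequentially rationalizable choice. *American Economic Review* 97, 1824–1839.

Masatlioglu, Y., D. Nakajima and E. Y. Ozbay (2012). Revealed attention. *American Economic Review* 102, 2183–2205.

Rödl, V. and L. Thoma (2005). On cover graphs and dependent arcs in acyclic orientations. *Combinatorics, Probability and Computing* 14.

## Appendix A: Proofs

Constants implicit in $O(\cdot)$, $\asymp$ and $\gtrsim$ do not depend on $n$.

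### A.1 Proof of Theorem 1

Consider the bipartite graph that joins each observed menu to its members. The expected number of observed menus containing a given pair is $O(n^{\alpha-2})$. Distinct menus are observed independently. Hence, for fixed $\ell\ge2$ and any $x$,
$$\Pr(x\text{ lies on a cycle of this graph with }\ell\text{ menus})=O\big(n^{\ell-1}n^{\ell(\alpha-2)}\big)=O\big(n^{\ell(\alpha-1)-1}\big).\tag{1}$$

The density is at most twice the share of alternatives that are revealed preferred to something. It therefore suffices to show that $x$ can be ranked last when it lies on no short cycle.

Let $(F,\succ)$ generate the data, and let $\succ'$ be $\succ$ with $x$ moved to the bottom. Let $A$ be the set of $y\neq x$ that belong to an observed menu from which $x$ is chosen.

**Part (i).** Suppose $x$ lies on no cycle with two menus. Then $x$ is not one of the two choices in any WARP violation. The conclusion we need is that of Theorem 2 in Freer and Nosratabadi (2024), and we verify it directly.

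*LC and RSM.* Put $F'(B)=(F(B)\setminus A)\cup\{x\}$ if $x\in B$, and $F'(B)=F(B)$ otherwise. This preserves the LC condition. Under RSM, it is the filter of the acyclic relation obtained by deleting all eliminations of $x$ and letting $x$ eliminate $A$.

If $x$ was chosen from an observed menu, it is now the only survivor. If $z\ne x$ was chosen in the presence of $x$, then $z\notin A$, so $z$ is still chosen. Thus $(F',\succ')$ rationalizes the data.

*LA.* We follow de Clippel and Rozen (2021). For $S\in\mathcal B$, let $L(S)=\{y\in S:c(S)\succeq' y\}$. Put $F'(B)=L(S)$ if $L(S)\subseteq B\subseteq S$ for some $S\in\mathcal B$, and $F'(B)=B$ otherwise.

To see that $F'$ is well defined, suppose both $S$ and $T$ qualify for $B$. If $c(S)=c(T)$, then $L(S)=L(T)$. Otherwise $(S,T)$ is a WARP violation, so neither choice is $x$. Then $F(S)\subseteq L(S)\subseteq B\subseteq S$, which gives $F(S)=F(B)$. Likewise $F(T)=F(B)$, contradicting $c(S)\ne c(T)$.

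Removing a member of $B\setminus L(S)$ leaves a set between $L(S)$ and $S$. So $F'$ belongs to LA, and $(F',\succ')$ rationalizes the data. Part (i) now follows from (1) with $\ell=2$.

**Part (ii).** Let $P_0$ be the transitive closure of those pairs in $P$ that occur together in an observed menu. It agrees with $P$ on every observed menu.

Define $P'$ to equal $P_0$ on $X\setminus\{x\}$. Nothing eliminates $x$ under $P'$. For $z\neq x$, let $xP'z$ if $xP_0z$, or $z\in A$, or $yP_0z$ for some $y\in A$. The relation $P'$ is a strict partial order.

The pair $(P',\succ')$ reproduces the observed choice whenever $x$ is absent or chosen. In any other observed menu $B$, no alternative other than $x$ becomes a new survivor. So the choice $z=c(B)$ changes only if $xP'z$.

Since $xP_0z$ is impossible, this requires a chain $y_1P\cdots Py_j=z$ with $y_1\in A$ and $1\le j\le h$, whose consecutive members share observed menus. Let $B_0\ni y_1$ be an observed menu from which $x$ is chosen. Then $B_0\ne B$, and no $y_i$ equals $x$ because $y_1$ does not eliminate $x$. Thus $B_0$ and $B$ are joined by a path that avoids $x$ and has at most $h+1$ menus. So $x$ lies on a cycle with at most $h+1$ menus. By (1), this has vanishing probability when $\alpha<1+1/(h+1)$.

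Finally, the construction always succeeds if $x$ is never chosen, because $A$ is then empty. For $\alpha<1$, the expected number of chosen alternatives is $o(n)$. ∎

### A.2 Types, Cells and Patterns

From now on the DM is a dominance shortlister. If the rating has $h$ levels, the **band** $b\in\{1,\dots,h\}$ of an alternative is the rank of its rating, with $h$ the highest. If the rating is atomless, $h$ denotes from here on a large integer, and the bands are $h$ consecutive rating intervals of equal probability.

A **type** is a point $(b,u,a)$. We use the following terms for types.

- $x\rhd y$ means that $b(x)>b(y)$ and $a_i(x)>a_i(y)$ for all $i$.
- $x$ and $y$ are **crossed** if $a_1$ and $a_2$ rank them in strictly opposite ways.
- A **clean menu** is a set of two or three types with distinct utilities, any two of which are crossed or related by $\rhd$. Its choice is the member with the highest utility among those that are $\rhd$-maximal.
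- $x\to y$ means that $\{x,y\}$ is clean and $x$ is chosen from it.

If the types of an actual menu form a clean menu, the DM makes the corresponding choice.

We repeatedly use the following observation. If $x$ and $y$ are crossed, every type with scores close to those of $x$ is also crossed with $y$. Such a type $z$ can be given any utility. It can be chosen with $z\rhd x$ in any higher band, or with $x\rhd z$ in any lower band.

A **box** is a product of bounded open intervals in the space of $(u,a)$. A **cell** is a band together with a box, and we identify it with the set of alternatives whose types lie in it. A fixed cell has positive probability, so w.h.p. it contains $\gtrsim n$ alternatives.

Let $\Phi$ be a finite set of types with distinct utilities. By **cells for $\Phi$** we mean cells $N_\varphi\ni\varphi$, one for each $\varphi\in\Phi$, so small that all strict inequalities between coordinates persist and the utility ranges are separated by positive gaps. Replacing the types of a clean menu by alternatives from their cells preserves the choice.

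A **pattern** $H$ is a finite family of two- and three-element sets, called edges. Assign disjoint nonempty sets $S_v\subseteq X$ to its vertices. A **copy** of $H$ selects one member of each $S_v$ so that every edge becomes an observed menu. For $H'\subseteq H$, put
$$\mu(H')=\prod_{v\in\bigcup H'}|S_v|\ \prod_{e\in H'}p_{|e|}.$$

**Lemma A.1.** *The probability that there is no copy of $H$ is at most $\exp\big(-2^{-|H|-1}\min_{\varnothing\ne H'\subseteq H}\mu(H')\big)$.*

*Proof.* Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds this probability by $\exp(-\mu(H)^2/2\Delta)$. Here $\Delta$ is the expected number of ordered pairs of copies, equal or not, that share a menu. Pairs sharing exactly the edges $H'$ contribute at most $\mu(H)^2/\mu(H')$ to $\Delta$. Summing over $H'$ gives the claim. ∎

We apply this lemma conditionally on the types, which are independent of the design.

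### A.3 Proof of Theorem 2

We first record the comparisons that no data can reveal.

**Lemma A.2.** *Suppose the rating has finitely many levels and all menus are observed.*

*(i) Under RSM and LC, a top-rated alternative is revealed preferred to nothing.*

*(ii) Under LA, nothing is revealed preferred to a bottom-rated alternative.*

*(iii) Under TRSM with $h=2$, no top-rated alternative is revealed preferred to a bottom-rated one.*

*Proof.* (i) Nothing eliminates a top-rated $x$. Let $x$ also eliminate every alternative with lower utility, and rank $x$ last. The relation remains acyclic. Where $x$ was chosen, it is now the only survivor. Where another alternative was chosen in its presence, that alternative has higher utility and still survives. This is a rationalization under RSM, and hence under LC.

(ii) A bottom-rated $y$ eliminates nothing. Rank $y$ first, and remove it from $F(B)$ whenever $c(B)\ne y$. All choices are preserved. Deleting from $B$ an alternative outside the old $F(B)$ changes neither $F(B)$ nor $c(B)$. Deleting $y$ leaves the shortlist $F(B)\setminus\{y\}$. So the new filter belongs to LA.

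(iii) Let each top-rated alternative also eliminate all bottom-rated ones with lower utility. The relation has height at most two, so it is transitive. Rank the bottom-rated group above the top-rated group, and rank each group by utility. If a top-rated alternative was chosen, no bottom-rated one now survives. If a bottom-rated one was chosen, it still survives and is the best survivor. ∎

Now fix two alternatives $x,y$ and condition on their types, with $u(x)>u(y)$. Fix an integer $L\ge2$ with $L(2\alpha-3)-1\ge2\alpha-3$. Choose types $v_0,\dots,v_L$ with decreasing utilities, such that consecutive ones are crossed, $v_0$ is the type of $x$, and $v_L$ is the type of $y$.

*LC, when $b(x)<h$.* Put $v_1,\dots,v_{L-1}$ in band 1. For $1\le l\le L$, take $t_l\rhd v_{l-1}$ crossed with $v_l$, with $u(t_l)<u(v_l)$. Then
$$c\{v_{l-1},v_l\}=v_{l-1},\qquad c\{v_{l-1},v_l,t_l\}=v_l .$$
Under LC, $v_l$ is considered in the triple and hence in the doubleton. So $v_{l-1}\succ v_l$.

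*LA, when $b(y)>1$.* Put $v_1,\dots,v_{L-1}$ in band $h$. Take $t_l$ crossed with $v_{l-1}$, with $v_l\rhd t_l$ and $u(t_l)>u(v_{l-1})$. Then
$$c\{v_{l-1},t_l\}=t_l,\qquad c\{v_{l-1},v_l,t_l\}=v_{l-1}.$$
Removing $v_l$ changes the choice, so under LA it is considered in the triple. Again $v_{l-1}\succ v_l$.

In either case, choose all utilities distinct and take cells for these types. Use $\{x\}$ and $\{y\}$ as the end sets and the cells as the other sets. A copy of the pattern formed by the $2L$ menus reveals that $x\succ y$.

We bound $\mu(H')$ by grouping the edges into the $L$ steps and counting the choices of $t_l$ with step $l$. A step whose edges in $H'$ connect $v_{l-1}$ to $v_l$ contributes $\gtrsim np_2p_3\asymp n^{2\alpha-4}$. A step containing only $\{v_{l-1},t_l\}$ contributes $\asymp n^{\alpha-1}\ge n^{2\alpha-3}$. Each interior vertex $v_l$ covered by $H'$ contributes $\gtrsim n$.

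If some step does not connect, the connecting steps cover at least as many interior vertices as there are such steps. Hence $\mu(H')\gtrsim n^{2\alpha-3}$. If all steps connect, then $\mu(H')\gtrsim n^{L(2\alpha-3)-1}\ge n^{2\alpha-3}$. By Lemma A.1, a copy exists w.h.p.

By dominated convergence, the expected share of pairs that meet the relevant band condition but are not revealed tends to zero. Whatever LC reveals, RSM reveals too. For a finite rating, Lemma A.2 and the law of large numbers give the stated limits, both for the sample and for complete data. For an atomless rating, the band conditions exclude an expected share of at most $2/h$, and $h$ is arbitrary. ∎

### A.4 An Ideal Data Set

Write $x\gg y$ if $u(x)>u(y)$ and $b(x)\le b(y)$. A linear order is **sound** on a set of types if $x\gg y$ implies $x\succ y$ on that set.

A sequence is **ascending** if each member is $\prec$ the next. A **ladder** is a sequence $p_1\rhd\dots\rhd p_s$ with increasing utilities. Ladders are ascending in any sound order.

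A **ring** is a directed cycle of $h+1$ distinct types under $\to$. If it is ascending from some starting point, its doubletons form a forbidden cycle.

A set of types is **dense** in a box if, in every band, its points $(u,a)$ are dense there. For a set contained in one band, we require this only of that band.

**Lemma A.3.** *Let $x$ be a type, let $J$ be an open interval containing $u(x)$, and let $G$ be a set of types dense in every box. There is a finite family of rings through $x$, otherwise disjoint, whose other members lie in $G$ and whose members have distinct utilities in $J$. The family contains two types $x^-,x^+$ in the band of $x$ with the following property. If a linear order is sound on the members other than $x$, and none of the rings is ascending from any starting point, then $x^-\prec x\prec x^+$.*

We call such a family a **bracket** for $x$.

*Proof.* Let $i=b(x)$. For each $j=i,\dots,h$, choose two ladders.

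- The ladder $p^j$ has one member in each of the bands $h,\dots,j+1$, followed by $x$. In particular, $p^h=(x)$.
- The ladder $q^j$ has one member in each of the bands $j,\dots,1$.

Take the scores in the $p$-ladders close to $a(x)$, and those in the $q$-ladders close to a point crossed with $x$. Choose the utilities in $J$ so that:

- all members of the $p$-ladders other than $x$ lie below all members of the $q$-ladders;
- each first member $q^j_1$ lies below $u(x)$, and all later members of $q^j$ lie above $u(x)$.

These are consistent strict inequalities, so they can be met in $G$.

The ladder $p^j$ followed by $q^j$ has $h+1$ members and is a ring. Indeed, $x\to q_1^j$, and the last member of $q^j$ is crossed with the first member of $p^j$ and has higher utility. For $j=h$, the latter claim uses $h\ge2$.

We show by downward induction on $j$ that $x\succ q^j_1$. By soundness, $q^j$ is ascending, and so is $p^j$ with $x$ removed. If $j<h$, let $p$ be the predecessor of $x$ in $p^j$. Then $q_1^{j+1}\gg p$, so the induction hypothesis gives $x\succ q_1^{j+1}\succ p$. Thus $p^j$ is ascending, as it trivially is for $j=h$. If $x\prec q_1^j$, the whole ring would be ascending. Hence $x\succ q_1^j$, and we put $x^-=q_1^i$.

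The map $(b,u,a)\mapsto(h+1-b,-u,-a)$ reverses both $\to$ and $\gg$. Applying it, and reversing the order, gives further rings that yield $x^+$. ∎

Call an order on a set of types **admissible** if the clean menus within that set contain no forbidden cycle of length at least $h+1$.

**Lemma A.4.** *Let $\Omega$ be a countable set of types with distinct utilities that is dense in every box. Every admissible order on $\Omega$ is sound.*

*Proof.* All types in this proof belong to $\Omega$. We use two facts.

First, if a set in one band is dense in a box and is split into finitely many parts, then one part is dense in some sub-box. This holds because a finite union of nowhere dense sets is nowhere dense.

Second, we have the following *closing rule*. Let $x_1\to\dots\to x_\ell$ be ascending, with $\ell\ge h+1$ and with $x_1,x_\ell$ crossed. Then $u(x_\ell)<u(x_1)$ and $b(x_1)=h$. Indeed, if $u(x_\ell)>u(x_1)$, the doubleton $\{x_\ell,x_1\}$ closes a forbidden cycle. If $b(x_1)<h$, take $z\rhd x_1$ crossed with $x_\ell$ and of lower utility than $x_\ell$. Then $x_\ell$ is chosen from $\{x_\ell,x_1,z\}$, which again closes a forbidden cycle.

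**Step 1: Local soundness.** A *patch* is a box $I$ with a set $S$ of types in $I$, such that $S$ is dense in $I$ and the order is sound on $S$. We show that every box contains a patch.

A *falling chain* is an ascending sequence in one band along which $u$ decreases and $a_1,a_2$ are strictly monotone in opposite directions. There are two kinds, according to the direction of $a_1$.

Suppose the falling chains of band $i$ in a box have bounded length. Color each type of that band in the box by the lengths of the longest chains of the two kinds that end at it. Two crossed types of the same color are ranked by utility, since otherwise one would extend a chain ending at the other. Some color is dense in a sub-box. Let $S_i$ be its members in that sub-box. Any two members of $S_i$ are both crossed with a third member of intermediate utility, found by taking $a_1$ larger and $a_2$ smaller than both. So all of $S_i$ is ranked by utility.

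For $i<h$, the closing rule bounds the length of falling chains by $h$. Shrinking the box successively, we obtain dense sets $S_1,\dots,S_{h-1}$, each ranked by utility.

Suppose the current box contains a falling chain $x_1,\dots,x_{2h}$ in band $h$. Choose $p,p'\in S_1$ such that
$$x_h\rhd p,\qquad x_{2h}\rhd p',\qquad u(p)>u(p')>u(x_1),$$
with $p$ crossed with $x_1$ and $p'$ crossed with $x_{h+1}$. The ring $x_1\to\dots\to x_h\to p\to x_1$ forces $p\prec x_h$. The ring $p'\to x_{h+1}\to\dots\to x_{2h}\to p'$ forces $x_{h+1}\prec p'$. Hence $p\prec p'$, which contradicts the ranking of $S_1$. So falling chains in band $h$ are bounded too, and we obtain $S_h$ after shrinking once more. Restrict all the $S_i$ to the final box $I$.

It remains to compare different bands. Suppose $x\in S_i$ and $y\in S_j$, with $i<j$, $u(x)>u(y)$ and $x\prec y$. In the part of $I$ with utility between $u(y)$ and $u(x)$, every member of $S_i$ is then ranked below every member of $S_j$.

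In that part, choose pairwise crossed $z_1,\dots,z_{h+1}\in S_i$ with increasing utilities. For $l\le h$, also choose there some $t_l\in S_j$ crossed with $z_l$, with $t_l\rhd z_{l+1}$ and $u(t_l)<u(z_l)$. Then $z_l$ is chosen from $\{z_l,z_{l+1},t_l\}$ and is its worst member. These triples and the doubleton $\{z_{h+1},z_1\}$ form a forbidden cycle, a contradiction. So $I$ and $\bigcup_iS_i$ form a patch.

**Step 2: Joining patches.** Let $G$ be the union of the sets $S$ over all patches. By Step 1, it is dense in every box. We show that the order is sound on $G$.

The closing rule has the following consequence.

> $(*)$ Let $p_1,\dots,p_s$ and $q_1,\dots,q_t$ be ascending ladders with $s+t\ge h+1$, each member of one crossed with each member of the other. Suppose $u(p_s)>u(q_1)$. If $u(q_t)>u(p_1)$ or $b(p_1)<h$, then $p_s\succ q_1$.

In each application below, we keep the scores of each ladder close to those of its prescribed endpoint. This ensures the crossing condition.

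Take $x,y\in G$ with $u(x)>u(y)$ and $i=b(x)<j=b(y)$. Let $(I,S)$ and $(I',S')$ be patches containing $x$ and $y$ respectively. Choose a third patch $(I'',S'')$ all of whose points are crossed with $x$ and $y$. Take its utility range inside both that of $I$ and the interval $(u(y),u(x))$. Pick $w\in S''$ in band $i$.

Take a ladder in $S$ through bands $h,\dots,i$ that ends at $x$. Since $i<h$, it can start at a utility below $u(w)$. Take a ladder in $S''$ through bands $i,\dots,1$ that starts at $w$. Together they have $h+1$ members, so $(*)$ gives $x\succ w$.

Next take a ladder in $S''$ through bands $h-1,\dots,i$ that ends at $w$, and one in $S'$ through bands $j,\dots,1$ that starts at $y$. They have $h-i+j\ge h+1$ members, and the first starts below band $h$. So $(*)$ gives $w\succ y$, and therefore $x\succ y$.

It follows that every ladder in $G$ is ascending. Now let $x,y\in G$ be crossed, both in band $i$, with $u(x)>u(y)$. Take ladders in $G$ through bands $h,\dots,i$ ending at $x$, and through bands $i,\dots,1$ starting at $y$. At least one has two or more members, so we can arrange $u(q_t)>u(p_1)$. By $(*)$, $x\succ y$. If $x$ and $y$ are not crossed, pass through a member of $G$ in band $i$ that has intermediate utility and is crossed with both.

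**Step 3: All types.** Let $x\gg y$ in $\Omega$. Take brackets for $x$ and $y$ with other members in $G$ and with disjoint utility intervals. By Lemma A.3 and Step 2, $x\succ x^-\succ y^+\succ y$. ∎

**Lemma A.5.** *For any types $\omega\gg\omega'$, there is a finite set $\Phi\ni\omega,\omega'$ of types with distinct utilities on which every admissible order has $\omega\succ\omega'$.*

*Proof.* Extend $\{\omega,\omega'\}$ to a set $\Omega$ as in Lemma A.4, and enumerate it starting with $\omega,\omega'$. Suppose every initial segment of length at least two has an admissible order with $\omega\prec\omega'$. Restrictions of admissible orders are admissible, so König's lemma gives a consistent sequence of such orders. Its union is admissible, because forbidden cycles are finite. This contradicts Lemma A.4. ∎

### A.5 Proof of Theorem 3

If the rating is atomless, take the number of bands $h\ge3$ so large that $\alpha>1+1/(h+1)$. In all cases, put
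$$D=n^{\alpha-1},\qquad \kappa=\min\{\alpha-1,\ (h+1)(\alpha-1)-1\}>0 .$$
Then $p_j\asymp Dn^{1-j}$, $D\ge n^\kappa$ and $D^{h+1}\ge n^{1+\kappa}$.

A **cycle pattern** of length $\ell$ has one edge for each pair of consecutive vertices in a cycle of length $\ell$. Each edge may also contain a third vertex that belongs to no other edge.

**Lemma A.6.** *Fix $\beta>0$.*

*(i) Fix a cycle pattern of length $\ell\ge h+1$. W.h.p., every assignment of disjoint sets of size at least $\beta n$ to its vertices admits a copy.*

*(ii) Consider the cycle of doubletons on the vertices $0,\dots,h$. Let $N_0,\dots,N_h$ be disjoint sets, independent of the design, with $|N_v|\ge2\beta n$ for $v\ge1$. W.h.p., for every nonempty $W\subseteq N_0$ and every $Z\subseteq X$ with $|Z|\le\min\{\beta n,|W|n^{\kappa/2}\}$, there is a copy with $S_0=W$ and $S_v=N_v\setminus Z$ for $v\ge1$.*

*Proof.* (i) A proper nonempty subfamily of edges is a union of paths, so it has $\mu\gtrsim nD$. The whole pattern has $\mu\gtrsim D^\ell$. Both quantities are at least $n^{1+\kappa}$. Lemma A.1 and a union bound over the $2^{O(n)}$ assignments give the claim.

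(ii) A proper nonempty subfamily has $\mu\gtrsim|W|D$, and the whole cycle has $\mu\gtrsim|W|D^{h+1}/n$. So a given pair $(W,Z)$ with $|W|=w$ fails with probability at most $\exp(-\gamma wn^\kappa)$, for a constant $\gamma>0$. There are at most $n^w(n+1)^{wn^{\kappa/2}}$ such pairs. The sum of the resulting bounds over $w\ge1$ tends to zero. ∎

For a compact $K\subset\mathbb R^{1+d}$ and $\delta>0$, say that an alternative is *in $K$* if its $(u,a)$ is. Let $Q(K,\delta,z)$ denote the following event.

> For every preference $\succ$ that rationalizes the data under TRSM, there is a set $Z$ of at most $z$ alternatives such that $x\succ y$ whenever $x,y\notin Z$ are in $K$, $b(x)\le b(y)$ and $u(x)>u(y)+\delta$.

**Lemma A.7.** *For all $K$, $\delta$ and $\eta>0$, the event $Q(K,\delta,\eta n)$ holds w.h.p.*

*Proof.* Fix types $\omega\gg\omega'$. Take $\Phi$ from Lemma A.5, and take cells $N_\varphi$ for $\Phi$.

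*Claim.* For each fixed $\beta>0$, w.h.p. there are no rationalizing preference and sets $A\subseteq N_\omega$, $A'\subseteq N_{\omega'}$ of size at least $\beta n$ such that all of $A$ is ranked below all of $A'$.

Suppose they exist. Consider the sets $A$, $A'$ and $N_\varphi$ for the other $\varphi\in\Phi$. They are disjoint, and each has at least $|\Phi|s$ members for some integer $s\gtrsim n$.

Scan the preference from the bottom until one of these sets has supplied $s$ members. Keep those members as a *block*. Discard that set and all scanned alternatives, and repeat. Each remaining set loses fewer than $s$ members per round. We therefore obtain one block for each type in $\Phi$, and the blocks do not interleave.

The blocks induce an order on $\Phi$ with $\omega\prec\omega'$. By Lemma A.5, this order has a forbidden cycle of clean menus, of length between $h+1$ and $|\Phi|$. Form the corresponding cycle pattern, giving each triple its own third vertex. Assign to each vertex a separate piece, of size $\gtrsim n$, of the block of its type.

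Only finitely many patterns can arise, so w.h.p. Lemma A.6(i) supplies a copy. The cells preserve the choices, and the blocks preserve the order. The copy is thus a forbidden cycle among the observed menus, contrary to Lemma 1. This proves the claim.

The pairs of types in $K$ with $b(\omega)\le b(\omega')$ and $u(\omega)\ge u(\omega')+\delta$ form a compact set. Cover it by finitely many products $N_\omega\times N_{\omega'}$, say $M$ of them, and apply the claim with $\beta=\eta/(3M)$.

Given a rationalizing preference, let $Z$ contain, for each product, the $\lceil\beta n\rceil$ worst members of $N_\omega$ and the $\lceil\beta n\rceil$ best members of $N_{\omega'}$. Then $|Z|\le\eta n$ for large $n$. If $x\in N_\omega\setminus Z$ and $y\in N_{\omega'}\setminus Z$ had $x\prec y$, these two removed sets would contradict the claim. ∎

**Lemma A.8.** *For all $K$ and $\delta$, there are a compact $K'$ and constants $\delta',\beta,C>0$ such that, w.h.p., for all $z\le\beta n$,*
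$$Q(K',\delta',z)\ \Longrightarrow\ Q(K,\delta,Czn^{-\kappa/2}).$$

*Proof.* For each type $\omega$ in $K$, take a bracket and cells for its members, with all utilities in an interval of length $\delta/3$. Call the cell of $\omega$ the *root*. Finitely many roots cover the types in $K$. Keep only their brackets, and let $C$ be their total number of rings.

Let $K'$ contain the boxes of all their cells. Let $\delta'$ be smaller than $\delta/3$ and smaller than every utility gap between two cells of the same bracket. Choose $\beta$ so that w.h.p. all these cells have at least $2\beta n$ members. Assume the conclusion of Lemma A.6(ii) for each of the $C$ rings, with its root as $N_0$.

Take a rationalizing preference and the set $Z$ given by $Q(K',\delta',z)$. For each ring, let $W$ be the set of alternatives in its root that lie on no observed copy whose other members avoid $Z$. By Lemma A.6(ii), $|W|\le|Z|n^{-\kappa/2}$. Let $Z^*$ be the union of these sets, so that $|Z^*|\le Czn^{-\kappa/2}$.

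Any $x\notin Z^*$ in $K$ lies on observed copies of all the rings of some bracket, with all other members in $K'$ and outside $Z$. Together these copies select one alternative from each cell of the bracket, and so induce an order on its types. By the choice of $\delta'$, this order is sound on the non-root types. By Lemma 1, none of the rings is ascending. Lemma A.3 therefore gives alternatives $x^-\prec x\prec x^+$ in $K'$ and outside $Z$. They lie in the band of $x$, with utilities within $\delta/3$ of $u(x)$.

Finally, let $x,y\notin Z^*$ be in $K$, with $b(x)\le b(y)$ and $u(x)>u(y)+\delta$. Then $u(x^-)>u(y^+)+\delta'$. Hence $x\succ x^-\succ y^+\succ y$. ∎

**Removing the exceptions.** Fix $K$ and $\delta$, and an integer $R>2/\kappa$. Apply Lemma A.8 $R$ times to obtain $(K_1,\delta_1),\dots,(K_R,\delta_R)$, and let $\eta$ be the smallest of the constants $\beta$. By Lemma A.7, $Q(K_R,\delta_R,\eta n)$ holds w.h.p. Following the $R$ implications back gives $Q(K,\delta,z)$ with $z=O(n^{1-R\kappa/2})$, which is below one for large $n$. Thus, for all $K$ and $\delta$, w.h.p.
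$$x\text{ is revealed preferred to }y\text{ for all }x,y\text{ in }K\text{ with }b(x)\le b(y),\ u(x)>u(y)+\delta.\tag{2}$$

**The case $h=2$.** As $K$ grows and $\delta$ shrinks, (2) covers all but an arbitrarily small share of the pairs whose better member has a weakly lower rating. By Lemma A.2(iii), no other pair is revealed even by complete data. The density therefore converges to $1-\pi_{\rm both}$ in both settings.

**The case $h\ge3$.** Fix numbers $s<t$. Choose two triples of types, $(z,v,w)$ in bands $(2,h,1)$ and $(z',v',w')$ in bands $(3,1,2)$, with
$$s<u(z')<u(v')<u(w')<u(z)<u(v)<u(w)<t .$$
Let $z\rhd w$, with $v$ crossed with both, and impose the same conditions on the primed triple. Then $z\to w\to v\to z$ and $z'\to w'\to v'\to z'$.

Take cells for these six types, with utility ranges inside $(s,t)$. For each of the two triangles of doubletons, the minimum in Lemma A.1 is $\gtrsim\min\{nD,D^3\}$, which tends to infinity. So w.h.p. both have observed copies, whose members we denote by the same letters.

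Given a compact $K$, enlarge it to contain these cells. Apply (2) with $\delta$ smaller than the gaps between $s$, the six utility ranges and $t$. Every rationalizing preference then has $z\prec w$. By Lemma 1, neither $z\prec w\prec v$ nor $v\prec z\prec w$ can hold. Hence $z\prec v\prec w$, and likewise $z'\prec v'\prec w'$.

For any $x,y$ in $K$ with $u(x)>t$ and $u(y)<s$, it follows that
$$x\succ v\succ z\succ w'\succ v'\succ y .$$
The second and fourth comparisons were just established. The other three follow from (2), since $b(x)\le h=b(v)$, $b(z)=b(w')$ and $b(v')=1\le b(y)$.

Utility is atomless. So for any $\varepsilon>0$, one compact $K$ and finitely many intervals $(s,t)$ cover a random pair of alternatives in this way with probability at least $1-\varepsilon$. The expected density therefore tends to one, and so the density tends to one in probability. Observing all menus can only enlarge the revealed relation. ∎
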